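# Convergence analysis of a sixth-order parametric family for singular and constrained nonlinear systems under an error bound

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many nonlinear models in science and engineering have redundant equations, continua of solutions, or inequality and complementarity constraints. All of them can be written as

$$F(x)\in C, \tag{1}$$

where $F:D\subset\mathbb R^n\to\mathbb R^m$ is smooth on an open set $D$ and $C\subset\mathbb R^m$ is closed. A system of equations corresponds to $C=\{0\}$. For square systems, Moscoso-Martínez, Cordero, Torregrosa and Chicharro [1, Theorem 14] (see also [2]) state that their Ostrowski-type family MCTC($\alpha$) has order six at a root $\xi$, provided that $F'(\xi)$ is nonsingular.

The usual substitute for nonsingularity is an error bound. We use Euclidean norms, denote by $S$ the solution set of (1), and write $e(x)=\operatorname{dist}(x,S)$ and $r(x)=\operatorname{dist}(F(x),C)$. The error bound with exponent $\delta\in(0,1]$ is

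$$e(x)\le\kappa\,r(x)^\delta \tag{2}$$

for $x$ near a solution $\xi$. It allows singular Jacobians and non-isolated solutions.

For equations satisfying (2) with $\delta=1$, the Levenberg–Marquardt method is quadratically convergent [3], and Fan's variants reach order $j+1$ with one Jacobian and $j$ values of $F$ [4, 5]. Their compositions with two Jacobians have order four with two values of $F$, and order six with three. These are the best orders known to us under this hypothesis. Quadratically convergent methods for constrained and generalized equations are given in [6, 7, 8], and equations with $\delta<1$ are treated in [9].

In this manuscript, we remove the nonsingularity hypothesis from the order statement of [1]. We prove the following results.

- For every closed set $C$, under (2) with $1/2<\delta\le1$, the evaluations of MCTC($\alpha$) suffice for local order $4\delta^3+2\delta^2$, without knowledge of $\delta$ or $\kappa$. For $\delta=1$, two Jacobians give order six with two values of $F$, and order eight with three. Each step solves an auxiliary minimization problem, which is convex when $C$ is convex.
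- For equations, an explicit extension of MCTC($\alpha$) has order six, for any real $\alpha$, if and only if (2) holds with $\delta=1$.
- The exponent $4\delta^3+2\delta^2$ is the largest possible for deterministic methods that use two values of $F$ and two Jacobians or divided differences. Here the one-iteration estimate is required in all dimensions, with constants depending only on those in the hypotheses.

Several ingredients are borrowed. Minimizing a linearized residual plus a bound for the linearization error is the idea of [10, 11]. The node $2/3$ is Jarratt's [12], and order six with two values and two Jacobians is known at nonsingular roots [13]. Truncated singular value decompositions are used for Newton's method at non-isolated roots in [14]. The lower bound uses the resisting-oracle technique of [15].

## 2 Extended parametric family

For two points $x$ and $y=x+h$, let $L=L(x,y)$ be one of the matrices

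$$\begin{aligned}
L_1&=\int_0^1F'(x+th)\,dt,\\
L_2&\ \text{ with columns }\ \frac12\int_0^1\big[\partial_jF(x+\Lambda_j(t)h)+\partial_jF(y-\Lambda_j(t)h)\big]dt,\\
L_3&=\tfrac14F'(x)+\tfrac34F'\big(x+\tfrac23h\big),
\end{aligned}\tag{3}$$

where $\Lambda_j(t)=\operatorname{diag}(1,\dots,1,t,0,\dots,0)$ has $t$ in position $j$. The first two are divided differences $[x,y;F]$. The second is the symmetrized componentwise operator of [16], which is computed from values of $F$. The choice matters, since Ostrowski-type methods can lose order with the unsymmetrized operator [16].

Suppose that $F$ is of class $C^3$, or $C^4$ in the case of $L_3$. Then there are a closed ball $\mathcal B\subset D$, with center $\xi$ and radius $R$, and a constant $B$ such that, for $x,y\in\mathcal B$,

$$\begin{gathered}
\|F'(y)-F'(x)\|\le B\|h\|,\qquad \|2L-F'(x)-F'(y)\|\le B\|h\|^2,\\
\|F(y)-F(x)-Lh\|\le B\|h\|^4.
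\end{gathered}\tag{4}$$

Indeed, column $j$ of $L$ is an average of $\partial_jF$ over points that lie within $\|h\|$ of $x$ and have mean $(x+y)/2$. Hence both $L$ and $(F'(x)+F'(y))/2$ equal $F'((x+y)/2)+O(\|h\|^2)$. The last left-hand side in (4) vanishes for $L_1$ and $L_2$. For $L_3$, it is the error of a quadrature rule that is exact on quadratics, applied to $t\mapsto F'(x+th)h$.

Fix a tolerance $K\ge1$. Given a vector $b$, a matrix $A$ and a penalty $\pi(t)$, let $\operatorname{Step}(b,A,\pi)$ be the set of vectors $d$ satisfying

$$\varphi(d)\le K\min\varphi,\qquad\text{where}\quad \varphi(d)=\operatorname{dist}(b+Ad,C)+\pi(\|d\|).$$

For the penalties below, $\varphi$ is continuous and coercive, so this set is nonempty. Finding one of its elements requires no evaluation of $F$.

For an integer $N\ge1$, the general family takes $x=x^{(k)}$ to $x^+=x^{(k+1)}$ by

$$\begin{cases}
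y=x+h,\qquad h\in\operatorname{Step}\big(F(x),\,J,\,t^2\big),\\
z_0\in y+\operatorname{Step}\big(F(x)+Lh,\,M,\,\|h\|^4+t^2\big),\\
z_{i+1}\in z_i+\operatorname{Step}\big(F(z_i),\,M,\,(\mu_i+t)t\big),\qquad 0\le i<N,\\
x^+=z_N,
\end{cases}\tag{5}$$

where $J=F'(x)$, $L=L(x,y)$, $M=2L-J$ and $\mu_i=\|h\|^2+\|z_i-y\|$.

For $L_1$ and $L_2$ we have $F(x)+Lh=F(y)$, so the case $N=1$ uses the same evaluations as MCTC($\alpha$). With $L_3$, an iteration uses two Jacobians and $N+1$ values of $F$.

**Theorem 1 (general family).** *Let $C$ be closed, $\xi\in S$ and $1/2<\delta\le1$. Suppose that (2) and (4) hold on $\mathcal B$, and define*

$$p_0=4\delta^2,\qquad p_{i+1}=\delta(2\delta+p_i).$$

*There are $\varepsilon,c>0$, depending only on $B,\kappa,R,\delta,K,N$, such that for $\|x-\xi\|\le\varepsilon$ iteration (5) is well defined and, for every choice of its steps,*

$$\|x^+-x\|\le c\,e(x),\qquad e(x^+)\le c\,e(x)^{p_N}. \tag{6}$$

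*If $x^{(0)}$ is close enough to $\xi$, the iterates converge to a solution $x^\infty$, and*

$$\|x^{(k+1)}-x^\infty\|\le2c^2\,\|x^{(k)}-x^\infty\|^{p_N}.$$

*In particular, $p_1=4\delta^3+2\delta^2$, and $p_N=2N+4$ when $\delta=1$.*

*Proof.* Each step of (5) starts at a point $a\in\{x,y,z_i\}$ and uses a model $b+Ad$ of $F(a+d)$. By (4), when the points involved lie in $\mathcal B$, the errors of the three models are at most

$$\tfrac B2\|d\|^2,\qquad B\|h\|^4+B\|h\|^2\|d\|+\tfrac B2\|d\|^2,\qquad B\mu_i\|d\|+\tfrac B2\|d\|^2,$$

respectively. In all cases, therefore,

$$\|F(a+d)-b-Ad\|\le2B\,\pi(\|d\|).$$

If $\|a-\xi\|\le R/2$, there is a solution $a+d^*$ nearest to $a$, and it lies in $\mathcal B$. Since $F(a+d^*)\in C$, we have $\varphi(d^*)\le(1+2B)\pi(e(a))$. With $K_1=K(1+2B)$, the chosen step $d$ thus satisfies

$$\pi(\|d\|)\le\varphi(d)\le K_1\pi(e(a)). \tag{7}$$

If moreover $a+d\in\mathcal B$, then $r(a+d)\le(1+2B)\varphi(d)$, and (2) gives

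$$e(a+d)\le\kappa\big[(1+2B)K_1\,\pi(e(a))\big]^\delta. \tag{8}$$

Put $e=e(x)\le\varepsilon\le1$, and write $\lesssim$ for an inequality up to a constant of the kind allowed in the statement. At each step we first use (7), which shows that the new point is within $O(e)$ of $x$. For small $\varepsilon$ that point is within $R/2$ of $\xi$, so (8) applies and the next step can be taken.

The first step gives

$$\|h\|\lesssim e,\qquad e(y)\lesssim e^{2\delta}.$$

In the second step, $\pi(e(y))\lesssim e^4+e^{4\delta}\lesssim e^{4\delta}$. Hence

$$\|z_0-y\|\lesssim e^{2\delta},\qquad e(z_0)\lesssim e^{p_0},\qquad p_0\ge2\delta.$$

Assume that $\|z_i-y\|\lesssim e^{2\delta}$, $e(z_i)\lesssim e^{p_i}$ and $p_i\ge2\delta$. The penalty $\pi(t)=(\mu_i+t)t$ is strictly increasing and satisfies $K_1\pi(t)\le\pi(K_1t)$. So (7) yields $\|z_{i+1}-z_i\|\le K_1e(z_i)\lesssim e^{2\delta}$. Since $\mu_i\lesssim e^{2\delta}$, inequality (8) yields

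$$e(z_{i+1})\lesssim e^{\delta(2\delta+p_i)}=e^{p_{i+1}},\qquad p_{i+1}\ge4\delta^2\ge2\delta.$$

This proves (6), with $p_N\ge2\delta>1$.

Now let $\|x^{(0)}-\xi\|\le\varepsilon_0$, where $(1+2c)\varepsilon_0\le\varepsilon$ and $c\,\varepsilon_0^{p_N-1}\le1/2$. By induction, $e(x^{(k+1)})\le e(x^{(k)})/2$ and all iterates stay within $\varepsilon$ of $\xi$. The steps are summable, so the iterates have a limit $x^\infty\in S$, and $\|x^{(k)}-x^\infty\|\le2c\,e(x^{(k)})$. The last assertion follows from (6) and $e(x^{(k)})\le\|x^{(k)}-x^\infty\|$. ∎

Theorem 1 makes no assumption on the rank of $F'$ or the shape of $S$. For example, consider the minimization of $f(x)$ subject to $g(x)\le0$, with $f,g\in C^4$. Its Karush–Kuhn–Tucker (KKT) system has the form (1) with

$$F(x,\lambda)=\big(\nabla f(x)+g'(x)^T\lambda,\ \lambda,\ -g(x)\big),\qquad C=\{0\}\times\{(a,b):a,b\ge0,\ a^Tb=0\}.$$

Suppose that the Hessian of the Lagrangian at a KKT pair is positive definite on the critical cone. Near that pair, the distance to the KKT set is bounded by a multiple of $\|\nabla f+g'^T\lambda\|+\|\min(\lambda,-g)\|$; see [6, 17]. This residual is a Lipschitz function of $F$ that vanishes on $C$, so (2) holds with $\delta=1$. Thus (5), with $N=1$ and $L_1$ or $L_2$, has order six without a constraint qualification or strict complementarity. In this example the auxiliary problems need not be convex.

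For $C=\{0\}$, the steps can be given by formulas that retain the parameter $\alpha$. If $F(x)=0$, we put $x^+=x$. Otherwise, let the columns of $U$ and $V$ be the left and right singular vectors of $J$ whose singular values exceed $\|F(x)\|^{1/3}$. For an $m\times n$ matrix $A$, set

$$A^\sharp=V(U^TAV)^{-1}U^T,$$

with $A^\sharp=0$ if no singular value is retained. The uniparametric family is

$$\begin{cases}
y=x+h,\qquad h=-J^\sharp F(x),\\
z_0=y-M^\sharp\big(F(x)+Lh\big),\\
z_{i+1}=z_i-WJ^\sharp F(z_i),\qquad 0\le i<N,\\
x^+=z_N,
\end{cases}\tag{9}$$

where $W=\alpha I+(1+\alpha)u+(1-\alpha)v$, $u=I-J^\sharp L$ and $v=L^\sharp J$.

Near a nonsingular root of a square system, all singular values are retained and $A^\sharp=A^{-1}$. There, (9) with $N=1$ and $L=[x,y;F]$ is exactly MCTC($\alpha$).

**Theorem 2 (uniparametric family).** *Let $F:D\subset\mathbb R^n\to\mathbb R^m$ be of class $C^3$, or $C^4$ if $L=L_3$. Let $C=\{0\}$, $F(\xi)=0$, $\alpha\in\mathbb R$ and $N\ge1$. Then (9) is well defined near $\xi$, and the following conditions are equivalent:*

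*(a) the error bound (2) holds near $\xi$ with $\delta=1$;*

*(b) for some $c$, $e(x^+)\le c\,e(x)^{2N+4}$ for all $x$ near $\xi$;*

*(c) for some $q<1$, $e(x^+)\le q\,e(x)$ for all $x$ near $\xi$.*

*Under these conditions, the iterates from any $x^{(0)}$ close enough to $\xi$ converge to a root with Q-order at least $2N+4$.*

We prove Theorem 2 in the next section.

## 3 Real dynamics for stability

In this section we study the operator $x\mapsto x^+$ of (9) near an arbitrary root $\xi$. The hypotheses of Theorem 2 are in force, and constants may depend on $F,\xi,\alpha,N$.

### 3.1 Iteration operator

Let $\mathcal V$ be the range of $V$. All steps of (9) lie in $\mathcal V$, and $A^\sharp A$ is the identity on $\mathcal V$ whenever $A^\sharp$ exists. The matrices $u$ and $v$ leave $\mathcal V$ invariant. On this subspace,

$$\begin{gathered}
u=J^\sharp(J-L),\qquad v=(I-u)^{-1},\qquad J^\sharp M=I-2u,\\
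W=I+2u+(1-\alpha)u^2(I-u)^{-1}.
\end{gathered}\tag{10}$$

**Proposition 1 (step length).** *For all $x$ near $\xi$, iteration (9) is well defined and $\|x^+-x\|\lesssim\|F(x)\|^{2/3}$.*

*Proof.* Put $\tau=\|F(x)\|^{1/3}$. We may assume that $\tau>0$ and that some singular value is retained. Then $\|J^\sharp\|\le1/\tau$ and $\|h\|\le\tau^2$.

By (4), $M-J=2(L-J)=O(\tau^2)$. For small $\tau$, the matrices $L^\sharp$ and $M^\sharp$ therefore exist and have norm at most $2/\tau$. By (10), $u=O(\tau)$ and $W=O(1)$ on $\mathcal V$.

Since $U^T(F(x)+Jh)=0$, we have $z_0-y=-M^\sharp(L-J)h=O(\tau^3)$. Finally, if $d\in\mathcal V$ and $d=O(\tau^2)$, then

$$J^\sharp F(x+d)=-h+d+O(\tau^{-1}\|d\|^2)=O(\tau^2).$$

By induction, each remaining step is $O(\tau^2)$. ∎

### 3.2 Solution set

Let $\rho=\operatorname{rank}F'(\xi)$, and let the columns of $U_0$ be an orthonormal basis of the range of $F'(\xi)$. For $\delta=1$, the following description of $S$ goes back to Behling and Iusem [18]. We need it for smaller exponents too.

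**Proposition 2 (solution set).** *Suppose that $C=\{0\}$ and that (2) holds near $\xi$ for some $\delta>1/2$. Then, near $\xi$, the set $S$ coincides with the manifold $\{U_0^TF=0\}$, the Jacobian has rank $\rho$ on $S$, and (2) holds with exponent one.*

*Proof.* The map $U_0^TF$ is a submersion at $\xi$. Its zero set contains $S$ and is locally a $C^2$ graph

$$\chi(s)=\xi+s+\omega(s),\qquad s\in\ker F'(\xi),$$

where $\omega(s)\perp\ker F'(\xi)$, $\omega(0)=0$ and $\omega'(0)=0$. The map $g=F\circ\chi$ satisfies $g(0)=0$ and $g'(0)=0$.

Choose $H>0$ such that $\|g''\|\le2H^2$ on a small closed ball about $0$. On that ball, $\|g(s)\|^{1/2}\le H\|s\|$. For small $s$, a point of $S$ nearest to $\chi(s)$ has the form $\chi(s')$, and (2) gives

$$g(s')=0,\qquad\|s'-s\|\le\kappa\|g(s)\|^\delta.$$

Suppose that $g(s_0)\ne0$ for points $s_0$ arbitrarily close to $0$. For such a point, let $s$ maximize

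$$\|g(s)\|^{1/2}-2H\|s-s_0\|$$

on the ball. The maximum is positive, so $\gamma=\|g(s)\|>0$ and $2\|s-s_0\|<\|s\|$. Hence $\|s\|<2\|s_0\|$, and $s$ is an interior point when $s_0$ is small.

By maximality, the gradient of $\|g\|^{1/2}$ at $s$ has norm at most $2H$. With $\nu=g(s)/\gamma$, this means that $\|\nu^Tg'(s)\|\le4H\gamma^{1/2}$. Taylor's formula then gives

$$0=\nu^Tg(s')\ge\gamma-4H\kappa\,\gamma^{1/2+\delta}-H^2\kappa^2\gamma^{2\delta}.$$

Since $\delta>1/2$ and $\gamma\to0$ as $s_0\to0$, this is a contradiction.

Thus $g$ vanishes near $0$, which proves the first assertion. As $F$ vanishes on a manifold of dimension $n-\rho$, its Jacobian has rank at most $\rho$ there. Equality follows by continuity. Finally, the submersion property gives $e(x)\lesssim\|U_0^TF(x)\|\le\|F(x)\|$. ∎

### 3.3 Fixed points and their stability

Every root is a fixed point of (9). We can now determine when the set of roots is superattracting.

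*Proof of Theorem 2.* Well-definedness is part of Proposition 1, and (b) clearly implies (c). If (c) holds, then

$$(1-q)\,e(x)\le\|x^+-x\|\lesssim\|F(x)\|^{2/3}.$$

Proposition 2, with $\delta=2/3$, gives (a).

Assume (a), and let $x$ be near $\xi$ with $e=e(x)>0$. If $\rho=0$, Proposition 2 shows that there is no such $x$, so let $\rho\ge1$. The singular value $\sigma_\rho(J)$ is bounded away from zero. The Jacobian has rank $\rho$ at a root nearest to $x$, so every later singular value of $J$ is at most

$$Be\le B\kappa\|F(x)\|<\|F(x)\|^{1/3}.$$

Exactly $\rho$ singular values are therefore retained, and $J^\sharp=O(1)$.

We next find a root in $x+\mathcal V$. Consider the square system $G(s)=U_0^TF(x+Vs)$. We have $\|JVs\|\ge\sigma_\rho(J)\|s\|$, while $(I-U_0U_0^T)J\to0$ as $x\to\xi$. So $G'(0)=U_0^TJV$ has a uniformly bounded inverse. Also, $G(0)=O(e)$ and $G'$ is Lipschitz.

It follows that $s\mapsto s-G'(0)^{-1}G(s)$ is a contraction of the ball of radius $2\|G'(0)^{-1}G(0)\|$ into itself. Let $s^*$ be its fixed point. By Proposition 2, the point $x^*=x+Vs^*$ satisfies

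$$F(x^*)=0,\qquad x^*-x\in\mathcal V,\qquad\|x^*-x\|\lesssim e.$$

The first step of (9) now gives

$$y-x^*=J^\sharp\big(J(x-x^*)-F(x)\big)=O(e^2),\qquad h=O(e).$$

By (4), $M-J=2(L-J)=O(e)$ and $M-F'(x^*)=O(e^2)$. Thus $M^\sharp=O(1)$, and

$$F(a)=M(a-x^*)+O\big(e^2\|a-x^*\|\big)\qquad\text{whenever } a-x^*=O(e^2). \tag{11}$$

Using (11) and the last inequality in (4), we obtain

$$z_0-x^*=M^\sharp\big(M(y-x^*)-F(x)-Lh\big)=O(e^4).$$

By (10), $u=O(e)$ and $I-WJ^\sharp M=I-W(I-2u)=O(e^2)$ on $\mathcal V$. Therefore

$$\begin{aligned}
z_{i+1}-x^*&=(I-WJ^\sharp M)(z_i-x^*)-WJ^\sharp\big(F(z_i)-M(z_i-x^*)\big)\\
&=O\big(e^2\|z_i-x^*\|\big).
\end{aligned}$$

Hence $x^+-x^*=O(e^{2N+4})$ and $x^+-x=O(e)$. This proves (b). Convergence with the stated Q-order follows as in the last paragraph of the proof of Theorem 1. ∎

Under (a), the explicit family (9) is an instance of (5) near $\xi$, for a sufficiently large fixed $K$. The estimates above show that its steps have objective values $O(e^2)$, $O(e^4)$ and $O(e^2\|z_i-x^*\|)$. The minimal values are bounded below by constant multiples of the same quantities. This follows from

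$$\varphi(d)\ge\max\{\|b\|-\|A\|\|d\|,\ \pi(\|d\|)\}$$

together with $\|F(x)\|\gtrsim e$, $\|h\|\gtrsim e$ and $\|F(z_i)\|\gtrsim\|z_i-x^*\|$.

## 4 Optimality of the order

We now compare (5) with arbitrary deterministic rules. A rule knows $C$ and the starting point, makes its queries adaptively, and returns a point $x^+$. A *value query* $\mathsf V$ returns $F(a)$. A *matrix query* $\mathsf M$ returns $L_1(a,b)$, which is $F'(a)$ when $a=b$.

The maps constructed below have degree at most two, and for them the three matrices in (3) coincide. Iteration (5) makes the queries $\mathsf{VMMV}^N$. The family MCTC($\alpha$) needs only $\mathsf{VMMV}$, because $F(y)=F(x)+Lh$.

**Theorem 3 (maximal order).** *Let $1/2<\delta\le1$. There exist $n$, a closed set $C\subset\mathbb R^{2n}$ and constants $B,\kappa$ with the following property. Take any deterministic rule that starts at $0$ and makes at most two value queries and two matrix queries, in any order. For every $\eta\in(0,1]$ there is a polynomial map $F:\mathbb R^n\to\mathbb R^{2n}$ of degree at most two such that (1) has a unique solution $\xi$, conditions (2) and (4) hold with $R=1$, and*

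$$\eta\le e(0)\le\sqrt n\,\eta,\qquad e(x^+)\ge\eta^{4\delta^3+2\delta^2}.$$

*For each $N\ge1$, the same holds with exponent $p_N$ for rules whose queries follow the pattern $\mathsf{VMMV}^N$, with $n,C,B,\kappa$ depending also on $N$.*

*Proof.* Adding unused queries if necessary, we assume that the rule makes exactly $Q$ queries, where $Q=4$ or $Q=N+3$. Write $x=(x_1,\dots,x_{Q+1})$ with blocks $x_i\in\mathbb R^{2Q+2}$, and define

$$\Psi(x)_i=\|x_i\|^{1/\delta-1}x_i,\qquad C=\{(x,\Psi(x)):x\in\mathbb R^n\},\qquad F(x)=(x,g(x)).$$

Problem (1) is then $\Psi(x)=g(x)$.

*Construction of $g$.* Regard the output as query number $Q+1$. When query $i$ is announced, choose a unit vector $w_i$ orthogonal to the $i$th block of every point in queries $1,\dots,i$. This is possible because there are at most $2Q+1$ such points. Put $\ell_i(x)=w_i^Tx_i$ and

$$g_i(x)=\begin{cases}
\eta^{1/\delta}\,w_i,&\text{if no value query precedes query } i,\\
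\eta^{1/\delta-1}\,\ell_{i-1}(x)\,w_i,&\text{if } i>1\text{ and only value queries precede it},\\
\ell_{i-1}(x)\,\ell_j(x)\,w_i,&\text{otherwise},
\end{cases}$$

where $j<i$ is the index of the last matrix query before query $i$. We answer query $i$ using $g_1,\dots,g_i$, with zeros in the later blocks of $g$.

These answers agree with the final map. To see this, let $l>i$.

- If $g_l$ has the first form, query $i$ is a matrix query and $g_l'=0$.
- If $g_l$ has the second form, query $i$ is a value query at a zero of $\ell_{l-1}$.
- If $g_l$ has the third form, the factor $\ell_{l-1}$ vanishes at the points of query $i$. When that query is a matrix query, $i\le j$, so both factors vanish on its segment and $g_l'=0$ there.

*The solution.* The system is triangular. Its unique solution has blocks $\xi_i=\epsilon_iw_i$, where $\epsilon_i=\eta$ in the first two cases and $\epsilon_i=(\epsilon_{i-1}\epsilon_j)^\delta$ in the third. Write $\epsilon_i=\eta^{a_i}$. For $Q=4$, the exponents are given in Table 1.

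Table 1: Exponents for the six possible orders of the queries.

| Queries | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ |
|---|---|---|---|---|---|
| $\mathsf{VMMV}$, $\mathsf{MVMV}$ | $1$ | $1$ | $2\delta$ | $4\delta^2$ | $4\delta^3+2\delta^2$ |
| $\mathsf{VMVM}$, $\mathsf{MVVM}$ | $1$ | $1$ | $2\delta$ | $2\delta^2+\delta$ | $4\delta^3+2\delta^2$ |
| $\mathsf{VVMM}$ | $1$ | $1$ | $1$ | $2\delta$ | $4\delta^2$ |
| $\mathsf{MMVV}$ | $1$ | $1$ | $1$ | $2\delta$ | $2\delta^2+\delta$ |

Since $\delta>1/2$, each row is nondecreasing and ends with a number at most $p_1$. For $\mathsf{VMMV}^N$ the exponents are $1,1,2\delta,p_0,\dots,p_N$. They are also nondecreasing, because $p_1\ge p_0$ and $p_{i+1}-p_i=\delta(p_i-p_{i-1})$.

In particular, $\eta\le\|\xi\|\le\sqrt n\,\eta$. The last block of the output is orthogonal to $w_{Q+1}$, so $e(x^+)\ge\epsilon_{Q+1}$, as required.

*Uniformity of the hypotheses.* From here on, constants depend only on $Q$ and $\delta$. The derivative $F''$ is constant and uniformly bounded, so (4) holds with a fixed $B$. It remains to prove (2).

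The inverse of $\Psi$ acts on each block by $\phi(s)=\|s\|^{\delta-1}s$. For $s\ne0$,

$$\|\phi(t)-\phi(s)\|\le10\min\big\{\|t-s\|^\delta,\ \|s\|^{\delta-1}\|t-s\|\big\}. \tag{12}$$

If $\|t-s\|\le\|s\|/2$, this follows from the mean value inequality and $\|\phi'(\zeta)\|\le\|\zeta\|^{\delta-1}$. Otherwise, the left-hand side is at most $\|t\|^\delta+\|s\|^\delta\le5\|t-s\|^\delta$, which gives both bounds.

Let $\|x-\xi\|\le1$ and $\sigma=\|\Psi(x)-g(x)\|$. Suppose first that $\sigma\le1$. We prove by induction on $i$ that

$$\Delta_i:=\|x_i-\xi_i\|\lesssim\min\big\{\sigma^\delta,\ \epsilon_i^{1-1/\delta}\sigma\big\}. \tag{13}$$

We have $\|\Psi(\xi)_i\|=\epsilon_i^{1/\delta}$ and $\|\Psi(x)_i-\Psi(\xi)_i\|\le\sigma+\|g_i(x)-g_i(\xi)\|$. By (12), it suffices to show that $\|g_i(x)-g_i(\xi)\|\lesssim\sigma$.

In the first case this difference is zero. In the second it is at most $\eta^{1/\delta-1}\Delta_{i-1}\lesssim\sigma$, since $\epsilon_{i-1}=\eta$. In the third, using $\epsilon_{i-1}\epsilon_j=\epsilon_i^{1/\delta}$, it is at most

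$$\epsilon_j\Delta_{i-1}+\epsilon_{i-1}\Delta_j+\Delta_{i-1}\Delta_j
\lesssim\Big[\Big(\frac{\epsilon_i}{\epsilon_{i-1}}\Big)^{1/\delta}+\Big(\frac{\epsilon_i}{\epsilon_j}\Big)^{1/\delta}\Big]\sigma+\sigma^{2\delta}\lesssim\sigma,$$

because the $\epsilon_i$ are nonincreasing and $2\delta>1$. This proves (13), and hence $e(x)\lesssim\sigma^\delta$. The last inequality is trivial when $\sigma>1$.

Finally, let $(x',\Psi(x'))$ be a point of $C$ nearest to $F(x)$. Since $r(x)\le\|F(x)-F(\xi)\|\lesssim1$, both $x$ and $x'$ lie in a fixed bounded set, on which $\Psi$ is Lipschitz. Consequently,

$$\sigma\le\|\Psi(x)-\Psi(x')\|+\|\Psi(x')-g(x)\|\lesssim r(x).$$

Thus (2) holds with a fixed $\kappa$. ∎

Letting $\eta\to0$ shows that no rule covered by Theorem 3 satisfies the uniform estimate (6) with a larger exponent. For $\delta=1$, the problems constructed are nonsingular square systems $x=g(x)$. With these four queries, the maximal uniform order is therefore six both at nonsingular roots and under the error bound with exponent one.

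The recent bounds of Colbrook [19] and Castro Marín [20] allow the constants to depend on the individual problem. For two values and two Jacobians, [20] gives the bound eight, or six if every Jacobian is evaluated at a point where $F$ is also evaluated. Theorem 3 has no such pairing restriction, but it applies only to uniform estimates.

## 5 Numerical results

We illustrate Theorem 2 with a system for which the iteration can be written in closed form:

$$F(x_1,x_2)=(x_1^2+x_2^2-1)\,(1,2)^T.$$

Its solutions form the unit circle. The Jacobian is singular everywhere, so MCTC($\alpha$) is nowhere defined, while (2) holds with $\delta=1$.

For $t=\|x\|>1$, iteration (9) retains one singular value, with $V=x/t$ and $U=(1,2)^T/\sqrt5$. The iterate moves along its ray. For $N=1$, the new radius $t^+$ is given by

$$\bar y=\frac{t^2+1}{2t},\qquad \bar z=\frac{\bar y^2+1}{2\bar y},\qquad \bar u=\frac{t^2-1}{4t^2},$$

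$$t^+=\bar z-\Big(1+2\bar u+\frac{(1-\alpha)\bar u^2}{1-\bar u}\Big)\frac{\bar z^2-1}{2t}.$$

Expanding at $t=1$, we obtain

$$t^+-1=\frac{5+\alpha}{32}\,(t-1)^6+O\big((t-1)^7\big).$$

The order is therefore exactly six for $\alpha\ne-5$. The same recursion is MCTC($\alpha$) applied to $t^2-1=0$. So the error equation printed in [1], which does not contain $\alpha$, cannot hold for every $\alpha$, and only the order statement of [1] is extended here.

Table 2 lists rounded values obtained from these formulas. The last three distances give a computational order of $5.999$.

Table 2: Distance to the solution set for $\alpha=0$, $N=1$ and $\|x^{(0)}\|=2$.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $e(x^{(k)})$ | $1$ | $7.05\cdot10^{-3}$ | $1.86\cdot10^{-14}$ | $6.55\cdot10^{-84}$ |

## 6 Conclusions

The evaluations of MCTC($\alpha$) give local order six for any sufficiently smooth problem $F(x)\in C$, with $C$ closed, that satisfies the error bound with exponent one. The Jacobian may be singular or rectangular, and the solutions need not be isolated. For equations, this error bound is necessary and sufficient for the sixth order of the explicit family (9), whatever the value of $\alpha$.

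For $1/2<\delta\le1$, the order $4\delta^3+2\delta^2$ is attained. In the uniform sense of Theorem 3, no deterministic rule with two value queries and two matrix queries exceeds it. These results are local and count evaluations only. They do not bound the cost of the auxiliary problems in (5), which can be high for nonconvex $C$.
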